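# A Rank Trichotomy for Limits of Nonnegative Einsum Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative einsum factorizations are fit with every parameter held above a floor $\epsilon$. As the floor is lowered, the fitted tensors can converge to a limit that the model does not contain. We ask when extra rank repairs this, and answer the question for every einsum string. For *tame* strings, every limit factors exactly at a rank independent of the size of the data. For *wild* strings, every limit factors, but the rank required is unbounded and the error caused by the floor can exceed $\epsilon^{\kappa}/2$ for arbitrarily small $\kappa>0$. For *irreparable* strings, some limit factors at no rank. The class of a string is computable in polynomial time. Multiplying a CP model by one free matrix already makes it wild: a binary $250\times250\times2$ tensor is a limit of rank-2 factorizations, yet has rank at least $250$, and every rank-2 fit with $\epsilon=10^{-16}$ misses some entry by more than $0.35$.

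## 1. Introduction

Low-rank tensor approximation can be ill-posed, because a sequence of low-rank tensors may converge to a tensor of higher rank while its factors diverge (de Silva & Lim, 2008). Nonnegativity removes this problem for CP (Lim & Comon, 2009). It does not do so for the tensor ring (Klingler et al., 2023).

Hood and Schein (2026) recently introduced NNEinFact, which fits any nonnegative model written as an einsum string. Two features of their framework lead to our question. An observed index may be shared by several factors, which ordinary tensor networks do not allow. Every parameter must also be at least $\epsilon$, so the model that one approaches as $\epsilon\to0$ is the *closure* of the model specified by the string.

*Is a limit of rank-$R$ factorizations a factorization with the same string, at a rank that depends on $R$ but not on the size of the tensor?*

The answer is sensitive to small changes in the string. It is yes for `ir,jr,kr->ijk` and for `ijr,kr->ijk`. It is no for `ij,ir,jr,kr->ijk`, a model that lies between the two.

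**Contributions.**

i. **A complete classification.** Every string is tame, wild or irreparable, and a polynomial-time test says which (Theorem 3.1).

ii. **Explicit rank bounds.** For tame strings we bound the rank of a limit, polynomially when the latent indices are connected. For connected wild strings with acyclic observed part, the worst-case rank grows polynomially with the size of the tensor (Theorem 3.2).

iii. **The cost of the floor.** For wild strings, no fixed rank yields an error $O(\epsilon^\kappa)$ with $\kappa>0$ independent of the size of the tensor.

## 2. Reformulating Einsum Strings as Simplicial Complexes

Fix a string with $L$ factors, a set $O$ of $M\ge1$ observed indices, and $q$ latent (contracted) indices. Factor $\ell$ has observed indices $O_\ell$ and latent indices $H_\ell$, and every index occurs in some factor. Observed indices range over finite sets, whose sizes are the *mode sizes*. A factorization of rank $R$ is

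$$\widehat Y(x)=\sum_{r\in[R]^q}\ \prod_{\ell=1}^L\theta_\ell(x_{O_\ell},r_{H_\ell}).\tag{1}$$

Let $\mathcal M_R$ be the set of such tensors with all parameters nonnegative, and $\mathcal M_R^\epsilon$ the set with all parameters at least $\epsilon$. Padding with zeros shows that $\mathcal M_R\subseteq\mathcal M_{R+1}$, and that a model with unequal latent dimensions lies between two of the $\mathcal M_R$.

The *rank* $\operatorname{rk}(Y)$ is the least $R$ with $Y\in\mathcal M_R$. The *border rank* $\operatorname{brk}(Y)$ is the least $R$ with $Y$ in the closure of $\mathcal M_R$. Either may be infinite. We measure the cost of the floor by

$$d_R^\epsilon(Y)=\inf\{\|Y-\widehat Y\|_\infty:\widehat Y\in\mathcal M_R^\epsilon\}.$$

Adding $\epsilon$ to every parameter shows that, as $\epsilon\to0$,

$$\operatorname{rk}(Y)\le R\ \Longrightarrow\ d_R^\epsilon(Y)=O(\epsilon),\qquad \operatorname{brk}(Y)\le R\iff d_R^\epsilon(Y)\to0.\tag{2}$$

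**Complexes.** A *complex* $\Lambda$ is a family of sets of indices, called *faces*, that is closed under taking subsets. Its maximal faces are *facets*. Two indices are *adjacent* if they share a face, and $\Lambda[B]$ consists of the faces contained in $B$. We write $\mathcal P(\Lambda)$ for the set of products $\prod_F f_F(x_F)$ of nonnegative functions on the facets. A *$\Lambda$-join* is a set of the form $\{x:x_F\in A_F\text{ for every facet }F\}$. Every element of $\mathcal P(\Lambda)$ has a join as its support, and the indicator of a join lies in $\mathcal P(\Lambda)$.

A complex is *acyclic* if its facets can be arranged in a *junction tree*, a tree in which the facets containing any given index form a subtree. Otherwise it is *cyclic*. Beeri et al. (1983) proved that a complex is acyclic if and only if its adjacency graph is chordal and every clique is a face.

**Blocks.** Link two factors if they share a latent index, and call the connected components *blocks*. A factor without latent indices is a block by itself. A string is *connected* if at most one block has latent indices. Writing $B_K=\bigcup_{\ell\in K}O_\ell$ for a block $K$, expression (1) splits as

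$$\widehat Y(x)=\prod_K P_K(x_{B_K}),\tag{3}$$

where $P_K$ is the contraction of the factors in $K$. We use four complexes:

- $\Delta$ is generated by all the sets $O_\ell$.
- $\Delta_K$ is generated by the sets $O_\ell$ with $\ell\in K$.
- $\Gamma$ is generated by the sets $B_K$.
- For $B\subseteq O$, the *marginal complex* $\Delta^B$ is generated by $\Delta[B]$ and the sets $\partial C$. Here $C$ runs over the connected components of $\Delta[O\setminus B]$, and $\partial C$ is the set of indices of $B$ that are $\Delta$-adjacent to $C$.

Thus $\Delta$ describes the model at rank one and $\Gamma$ describes it at unlimited rank. The complex $\Delta^B$ records the interactions left on $B$ after the other indices are summed out of a rank-one model.

**Example 1: CP.** For `ir,jr,kr->ijk` there is one block $K$. The complex $\Gamma$ has the single facet $ijk$, and $\Delta=\Delta_K$ consists of three isolated points.

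**Example 2: CP with an offset.** The string `ij,ir,jr,kr->ijk` has the same $\Gamma$ and the same $\Delta_K$ for its latent block. Now $\Delta$ also contains the edge $ij$.

**Example 3: Many-body approximation.** For `ij,jk,ik->ijk` (Ghalamkari et al., 2023), both $\Delta$ and $\Gamma$ are the boundary of a triangle, which is cyclic.

## 3. Tame, Wild and Irreparable Strings

We call a string

- **tame** if $\Gamma$ and $\Delta$ are acyclic and every facet $B$ of $\Gamma$ has a block $K$ with $\Delta_K=\Delta^B$;
- **wild** if $\Gamma$ is acyclic but the string is not tame;
- **irreparable** if $\Gamma$ is cyclic.

**Theorem 3.1.** *Fix an einsum string.*

*(i) If it is tame, then for all mode sizes,*
$$\operatorname{brk}(Y)\le R\ \Longrightarrow\ \operatorname{rk}(Y)\le(L+1)^{R^q}.$$
*If it is also connected, the bound improves to $R^q$.*

*(ii) If it is wild, every tensor with finite border rank and mode sizes at most $n$ has rank at most $n^M$. However, for every $R$ and every $\kappa\in(0,1)$ there is a binary tensor $Y$ with $\operatorname{brk}(Y)\le3^L2^M$, $\operatorname{rk}(Y)>R$, and*
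$$d_R^\epsilon(Y)\ge\epsilon^\kappa/2\qquad\text{for all }0<\epsilon\le1/2.\tag{4}$$

*(iii) If it is irreparable, some binary tensor with mode sizes at most $3$ has finite border rank and infinite rank.*

In particular, rank is bounded by a function of border rank alone exactly when the string is tame. For connected strings with $\Delta$ acyclic, we also determine the order of growth up to the exponent.

**Theorem 3.2.** *Suppose the string is wild and connected, and $\Delta$ is acyclic. For every $R$ there is a binary tensor $Y$ with mode sizes at most $4MR^{2q}$, $\operatorname{brk}(Y)\le3\cdot2^M$ and $\operatorname{rk}(Y)>R$. Hence, at any fixed border rank bound of at least $3\cdot2^M$, the largest rank among tensors with mode sizes at most $n$ is $n^{\Theta(1)}$.*

**Consequences for fitting.** Suppose $\operatorname{brk}(Y)\le R<\operatorname{rk}(Y)$, and fit $Y$ at rank $R$ by least squares or KL divergence with no floor. The infimum of the loss is zero and is not attained. Every minimizing sequence has unbounded parameters, since a convergent subsequence would factor $Y$ exactly. With a floor, bound (4) applies to every feasible point, so it holds for any optimizer.

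Algorithm 1 classifies a string in polynomial time. Acyclicity can be tested in linear time (Tarjan & Yannakakis, 1984), and each complex has at most $L+M$ generators.

> **Algorithm 1: Classifying an einsum string**
>
> 1. Compute the blocks and the generators of $\Delta$, $\Gamma$ and each $\Delta_K$.
> 2. If $\Gamma$ is cyclic, return *irreparable*.
> 3. If $\Delta$ is cyclic, return *wild*.
> 4. If some facet $B$ of $\Gamma$ has $\Delta^B\ne\Delta_K$ for every block $K$, return *wild*.
> 5. Return *tame*.

## 4. Theoretical Guarantees

Theorem 3.1 follows from four lemmas, which we prove in Appendix A along with Theorem 3.2. The first says that the wiring inside a block affects the rank only polynomially.

**Lemma 4.1.** *In a factorization of rank $R$, each $P_K$ is a sum of at most $R^q$ elements of $\mathcal P(\Delta_K)$. Conversely, if each $P_K$ is a sum of at most $R$ elements of $\mathcal P(\Delta_K)$ and $G\in\mathcal P(\Delta)$, then $G\prod_KP_K\in\mathcal M_R$.*

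The second is the case without latent indices, which is essentially due to Geiger et al. (2006).

**Lemma 4.2.** *If $\Lambda$ is acyclic, then $\mathcal P(\Lambda)$ is closed. If $\Lambda$ is cyclic, some binary tensor with mode sizes at most $3$ lies in the closure of $\mathcal P(\Lambda)$ but not in $\mathcal P(\Lambda)$.*

The third describes limits. The difficulty is that the individual $P_K$ in (3) may diverge while their product converges.

**Lemma 4.3.** *Let $\Gamma$ and $\Delta$ be acyclic and $\operatorname{brk}(Y)\le R$. Assign each block $K$ to a facet $B\supseteq B_K$ of $\Gamma$. Let $r_B$ list the latent indices of the blocks assigned to $B$, and let $N_B$ be the number of values of $r_B$. Then*
$$Y(x)=\prod_B\ \sum_{r_B}\Phi_{B,r_B}(x_B)\,\mathbf 1[x_B\in U_{B,r_B}],\tag{5}$$
*where $\Phi_{B,r_B}\in\mathcal P(\Delta[B])$ and $U_{B,r_B}$ is a union of $R^q/N_B$ sets, each a $\Delta^B$-join.*

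The fourth treats the three ways in which a string can be wild.

**Lemma 4.4.** *Let $\Gamma$ be acyclic, and suppose that one of the following holds:*

*(a) $\Delta$ is cyclic;*

*(b) $\Delta$ is acyclic and $\Delta^B\neq\Delta[B]$ for some facet $B$ of $\Gamma$;*

*(c) some facet $B$ of $\Gamma$ has no block $K$ with $\Delta_K=\Delta[B]$.*

*Then for all $R$ and $\kappa>0$, some binary tensor satisfies (4) and has border rank at most $1$, $2$ or $3^L2^M$, respectively.*

**Proof of Theorem 3.1.** Every nonnegative function of $x_{B_K}$ is a sum of point masses, and these lie in $\mathcal P(\Delta_K)$. For mode sizes at most $n$, equation (3) and Lemma 4.1 therefore give
$$\mathcal M_R\subseteq\mathcal P(\Gamma)=\mathcal M_{n^M}\qquad\text{for all }R.$$
Applying Lemma 4.2 to $\Gamma$ proves (iii) and the first claim of (ii).

A wild string that satisfies neither (a) nor (b) of Lemma 4.4 satisfies (c). This gives (4), and since $\kappa<1$, (2) gives $\operatorname{rk}(Y)>R$.

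For (i), choose for each facet $B$ a block $K(B)$ with $\Delta_{K(B)}=\Delta^B$. These blocks are distinct, because $B_{K(B)}=B$. The complex $\Delta_{K(B)}$ has at most $L$ facets. Sorting points by the first facet condition they violate, the complement of a $\Delta^B$-join is thus a disjoint union of at most $L$ such joins. Intersections of joins are joins. So a union of $N$ joins is a disjoint union of at most $1+L+\dots+L^{N-1}\le(L+1)^{N-1}$ joins.

The $B$-th factor of (5) is therefore a sum of at most
$$N_B(L+1)^{R^q/N_B-1}\le(L+1)^{N_B+R^q/N_B-2}\le(L+1)^{R^q}\tag{6}$$
elements of $\mathcal P(\Delta_{K(B)})$. Take this factor as $P_{K(B)}$, set the remaining $P_K$ to $1$, and apply Lemma 4.1.

Now let the string be connected. If $K(B)$ has no latent index, it is a single factor on $B$ and one term suffices. Otherwise $K(B)$ contains every latent index and is assigned to $B$. Then $N_B=R^q$, and the left side of (6) equals $R^q$. ∎

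## 5. Related Work

Landsberg et al. (2012) and Barthel et al. (2022) show that tensor networks with loops are generally not closed. Closest to our setting, Klingler et al. (2023) prove that nonnegative tree networks are closed and that nonnegative rings are not. In these formats each observed index belongs to one factor, so the corresponding strings are all tame (Section 6). Klingler et al. also obtain unbounded gaps for translation-invariant rings. There the factors are tied and the number of modes grows, whereas our string is fixed and its factors are free.

For fully observed graphical models, Geiger et al. (2006) prove that the model is closed exactly when it is decomposable. Part (iii) of Theorem 3.1 is a short extension of their result; our contribution is the division of the remaining strings into (i) and (ii). Their separate treatment of the support and the values of a limit also underlies the first step of Lemma 4.3. Kahle and Sullivant (2024) give conditions on the support under which a limit factors. Montúfar and Rauh (2017) bound the number of hidden variables needed to approximate hierarchical models. The condition $\Delta^B=\Delta[B]$ is the collapsibility condition of Asmussen and Edwards (1983).

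Bik et al. (2023) study a broad family of ranks over algebraically closed fields of characteristic zero. They prove that rank is bounded in terms of border rank, and that the order of the degeneration is bounded, both independently of dimension. Their ranks are invariant under changes of basis, which fails when factors share an observed index. Theorem 3.1(ii) shows that the analogues of both conclusions fail for every wild string.

Our lower bounds adapt three combinatorial ideas. The use of Gallai's theorem comes from the multiparty communication lower bound of Chandra et al. (1983). The backward induction in case (c) follows the cube lemma of Shelah (1988). The counting argument in Theorem 3.2 is the graph-function argument of Beame et al. (2010).

## 6. Case Studies

**Standard and custom models.** If every observed index occurs in exactly one factor, the string is tame. Indeed, the sets $O_\ell$ are then disjoint, as are the sets $B_K$, and no edge of $\Delta$ leaves any $B_K$. This covers CP, Tucker, tensor-train, tensor ring, tensor wheel, and the Uber, ICEWS and WITS models of Hood and Schein (2026). Strings that share observed indices occur in all three classes.

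| String | Class | Reason |
|---|---|---|
| `ir,kr,rs,ks,js->ijk` | tame | one block, $\Delta$ acyclic |
| `ir,jr,kr,is,js,ls->ijkl` | tame | $\Gamma$ acyclic, $\Delta$ has no edges |
| `ijr,jkr,ikr->ijk` | wild | Lemma 4.4(a) |
| `ir,jr,lr,iks,jks->ijkl` | wild | Lemma 4.4(b), with $B=ijl$ |
| `ij,ir,jr,kr->ijk` | wild | Lemma 4.4(c) |
| `ij,jk,ik->ijk` | irreparable | $\Gamma$ cyclic |
| `ir,jr,js,ks,kt,it->ijk` | irreparable | $\Gamma$ cyclic |

**The floor at ordinary sizes.** The tensors in Lemma 4.4 can be enormous, but for Example 2 the effect appears at modest sizes. The following tensor is an instance of complete separation in a logistic model.

**Proposition 6.1.** *Consider `ij,ir,jr,kr->ijk`. For $n\ge2$ and $i,j\in[n]$, let $Y_{ij1}=\mathbf 1[i\ge j]$ and $Y_{ij0}=\mathbf 1[i<j]$. Then $\operatorname{brk}(Y)\le2$, $\operatorname{rk}(Y)\ge n$, and for $0<\epsilon\le1$,*
$$d_2^\epsilon(Y)\ge\frac{\rho}{1+\rho},\qquad\rho=\left(\epsilon^4/2\right)^{1/(n-1)}.$$

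The proof is in Appendix A. For $n=250$ and $\epsilon=10^{-16}$, we have $\rho>0.55$, so the error exceeds $0.35$. The constant tensor $1/2$ has error $0.5$.

## 7. Discussion and Conclusion

Whether extra rank repairs a degenerate fit is determined by the string, and can be checked before seeing any data. Our lower bounds concern worst-case tensors and do not say how often degeneracy occurs in practice.

Two quantitative questions remain open. We do not know whether the bound in Theorem 3.1(i) can be made polynomial for tame strings that are not connected. For the wild strings outside Theorem 3.2, we have shown that the rank is unbounded but have not determined its growth in general. It would also be useful to know which tame strings are closed without any increase in rank.

## A. Proofs of Theoretical Results

In each construction below, any observed index that is not mentioned has mode size one.

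### Proof of Lemma 4.1

Fixing the latent indices of a block gives an element of $\mathcal P(\Delta_K)$, which proves the first claim.

For the converse, write $P_K=\sum_{a=1}^R\prod_{\ell\in K}f_{\ell,a}(x_{O_\ell})$. If $K$ has no latent index, take $P_K$ as its single factor. Otherwise let $\theta_\ell$ equal $f_{\ell,a}$ when all of its latent indices equal $a$, and zero when they are not all equal. Since $K$ is connected, only assignments that are constant on the latent indices of $K$ contribute, and the contraction is $P_K$. Finally, multiply each facet function of $G$ into a factor containing that facet. ∎

### Proof of Lemma 4.2

**Acyclic complexes.** Let $Z=\prod_Ff_F$. Root a junction tree and process the non-root facets from the leaves upward. If $F$ has parent $F'$, divide $f_F$ by its maximum over the coordinates in $F\setminus F'$, and multiply that maximum into $f_{F'}$. Where the maximum is zero, set $f_F=1$. The product is unchanged.

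Every non-root function is now at most $1$. Any values of the root coordinates can be extended down the tree so that all non-root functions equal $1$, so the root function is at most $\|Z\|_\infty$. A convergent sequence in $\mathcal P(\Lambda)$ therefore has bounded representations, and compactness gives a representation of its limit.

**Cyclic complexes.** There are disjoint sets of indices $S_1,\dots,S_k$, with $k\ge3$, such that each is connected, any two are joined by an edge, and no face meets all of them. If some clique is not a face, take the singletons of a minimal such clique. Otherwise there is a chordless cycle $v_1,\dots,v_p$ with $p\ge4$, and we take $\{v_1\}$, $\{v_2\}$ and $\{v_3,\dots,v_p\}$.

Let these indices range over $\{-n,\dots,n\}$. For $u\in\{-n,\dots,n\}^k$, let $x(u)$ be the point equal to $u_a$ on $S_a$. Let $W_n$ be the indicator of $\{x(u):\sum_au_a=0\}$.

Equality tests along edges force $x$ to have the form $x(u)$. On such points, each monomial of $(\sum_au_a)^2$ can be read from a vertex or an edge. The tensor equal to $\exp(-t(\sum_au_a)^2)$ at $x(u)$ and zero elsewhere thus lies in $\mathcal P(\Lambda)$. It tends to $W_n$ as $t\to\infty$.

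Suppose $W_1=\prod_Ff_F$, and let $e_1,\dots,e_k$ be the standard basis. Each facet $F$ misses some $S_a$, so $f_F$ takes the same value at $x(e_1)$ as at $x(e_1-e_a)$, where it is positive. Then $W_1(x(e_1))>0$, a contradiction. ∎

### Proof of Lemma 4.3

Let $Y^t\in\mathcal M_R$ converge to $Y$, and let $Z^t(x,r)$ be the summands in (1). Since $0\le Z^t(x,r)\le Y^t(x)$, we may pass to a subsequence with $Z^t\to Z$. Then $Y=\sum_rZ(\cdot,r)$. Let $\Omega$ be the support of $Z$.

**Values on the support.** For large $t$, the function $\log Z^t$ is finite on $\Omega$, where it is the restriction of a sum $\sum_\ell g_\ell(x_{O_\ell},r_{H_\ell})$ of real functions. Such restrictions form a finite-dimensional linear space, which is closed. Hence
$$Z=\mathbf 1_\Omega\prod_\ell\varphi_\ell(x_{O_\ell},r_{H_\ell})\qquad\text{with all }\varphi_\ell>0.\tag{7}$$
Let $\Phi_{B,r_B}$ be the product of the $\varphi_\ell$ over the factors of the blocks assigned to $B$. For fixed $r_B$, it lies in $\mathcal P(\Delta[B])$.

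**Splitting the support.** Enlarge each facet $B$ of $\Gamma$ by the latent indices in $r_B$. Each latent index joins exactly one facet, so the new complex $\Gamma^+$ has the same junction tree. Since $Z^t\in\mathcal P(\Gamma^+)$, Lemma 4.2 gives $Z\in\mathcal P(\Gamma^+)$. So $\Omega$ is a $\Gamma^+$-join, and is determined by its projections onto the facets:
$$\mathbf 1_\Omega(x,r)=\prod_B\mathbf 1[x_B\in U_{B,r_B}],\qquad U_{B,r_B}=\bigcup_{r':\,r'_B=r_B}\pi_B(\Omega_{r'}).\tag{8}$$
Here $\Omega_{r'}$ is the support of $Z(\cdot,r')$, and $\pi_B$ is projection onto the coordinates in $B$. The union has $R^q/N_B$ members. Substituting (8) into (7) and summing over $r=(r_B)_B$ gives (5).

**The projections are joins.** For fixed $r'$, we have $Z^t(\cdot,r')\in\mathcal P(\Delta)$. Since $\Delta$ is acyclic, $Z(\cdot,r')\in\mathcal P(\Delta)$, and $\Omega_{r'}$ is a $\Delta$-join. Each facet of $\Delta$ either lies in $B$, or meets exactly one component $C$ of $\Delta[O\setminus B]$ and lies in $C\cup\partial C$. A point $x_B$ can therefore be extended to each $C$ separately, and whether it extends to $C$ depends only on $x_{\partial C}$. Hence $\pi_B(\Omega_{r'})$ is a $\Delta^B$-join. ∎

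### Proof of Lemma 4.4

We use Gallai's theorem (see Graham et al., 1990): for every finite $T\subset\mathbb Z^d$ and every $c$, there is a finite subset of $\mathbb Z^d$ each of whose $c$-colorings contains a monochromatic set $b+tT$, with $b\in\mathbb Z^d$ and $t$ a positive integer.

**Lemma A.1.** *For all $k\ge2$ and $c$, there is an $n$ with the following property. In every $c$-coloring of the box $\{-n,\dots,n\}^k$, some point $z$ has coordinate sum $t\ge1$, and the points $z-te_1,\dots,z-te_k$ lie in the box and share a color.*

We call $z$ the *center* and the other points its *leaves*. The leaves have coordinate sum zero.

*Proof.* Apply Gallai's theorem in the lattice of integer vectors with sum zero, with $T=\{e_1-e_a:a\in[k]\}$. Choose the box to contain the resulting finite set, and put $z=b+te_1$. Each coordinate of $z$ equals the same coordinate of some leaf, so $z$ lies in the box. ∎

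**Coloring by parameter size.** Put $\eta=\kappa/L^2$. Let $Y$ be binary with at least one zero, let $\epsilon\le1/2$, and let $\widehat Y\in\mathcal M^\epsilon_R$ have error $\delta=\|Y-\widehat Y\|_\infty>0$. We may assume $\delta<1/2$. Define
$$\gamma=\log\frac{1-\delta}{\delta},\qquad\omega=L\eta\log(1/\epsilon).$$
It suffices to choose $Y$, independently of $\epsilon$ and $\widehat Y$, so that
$$\gamma\le L\omega.\tag{9}$$
Indeed, (9) says that $\delta\ge(1-\delta)\epsilon^\kappa$, which gives (4).

Every parameter occurs in a summand of an entry $\widehat Y(x)\le3/2\le1/\epsilon$. The other $L-1$ parameters in that summand are at least $\epsilon$. So all parameters lie in $[\epsilon,\epsilon^{-L}]$.

Define the *level* of a parameter $\theta$ as $\lfloor\log\theta/(\eta\log(1/\epsilon))\rfloor$. For a set $A$ of blocks, put $P_A=\prod_{K\in A}P_K$. Let the *color* $\chi_A(x)$ list the levels of $\theta_\ell(x_{O_\ell},r_{H_\ell})$ over all factors $\ell$ in these blocks and all $r_{H_\ell}$. There are at most
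$$c=\lceil(L+1)/\eta+2\rceil^{LR^q}$$
colors, a number independent of $\epsilon$ and of the mode sizes. The definitions give three facts.

- **(F1)** If $\chi_A(x)=\chi_A(x')$, then $|\log P_A(x)-\log P_A(x')|\le\omega$.
- **(F2)** Suppose the points of a set $T$ share a color $\chi_A$, and for each factor $\ell$ in $A$, the point $x$ agrees on $O_\ell$ with some point of $T$. Then $x$ has that color too.
- **(F3)** If $Y(x)=1$ and $Y(x')=0$, then $\log\widehat Y(x)-\log\widehat Y(x')\ge\gamma$.

**Case (a).** Take $Y=W_n$ from the proof of Lemma 4.2, with $\Lambda=\Delta$ and $n$ given by Lemma A.1. Its border rank is $1$, since $\mathcal P(\Delta)=\mathcal M_1$.

Let $A$ contain all blocks, and color $u$ by $\chi_A(x(u))$. Lemma A.1 gives a center whose leaves share a color. Each factor misses some $S_a$, so by (F2) the center has that color too. Since $Y$ is $1$ at the leaves and $0$ at the center, (F1) and (F3) give $\gamma\le\omega$.

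**Case (b): the tensor.** Some component $C$ of $\Delta[O\setminus B]$ has $\partial C\notin\Delta$. Cliques of $\Delta$ are faces, so $\partial C$ contains indices $i$ and $j$ that share no factor. Choose a $\Delta$-path $i,w_1,\dots,w_p,j$ with interior in $C$.

Some index $m\in B$ is not $\Gamma$-adjacent to $C$. To see this, root a junction tree of $\Gamma$ at $B$. The facets meeting $C$ form a subtree that avoids $B$, so they lie in the branch of one child $B'$. Every index of $B$ that is $\Gamma$-adjacent to $C$ then lies in $B'$, and we take $m\in B\setminus B'$. In particular, $m\ne i,j$.

Let $n\ge2$, with $x_i,x_j\in[n]$ and $x_m\in\{-1,1\}$. Let the path indices $w_1,\dots,w_p$ range over $\{\frac32,\frac52,\dots,n-\frac12\}$. Set $Y(x)=1$ if the path indices share a value $u$ with
$$x_mx_i>x_mu>x_mx_j,$$
and $Y(x)=0$ otherwise. By the equality case of the triangle inequality, $Y$ is the limit as $t\to\infty$ of
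$$\mathbf 1[x_{w_1}=\dots=x_{w_p}]\,e^{-t|x_i-x_{w_1}|-t|x_{w_p}-x_j|}\sum_{s=\pm1}\mathbf 1[x_m=s]\,e^{tsx_i}e^{-tsx_j}.$$
The prefactor lies in $\mathcal P(\Delta)$. Both summands lie in $\mathcal P(\Delta_K)$ for any block with $B_K=B$. Lemma 4.1 gives $\operatorname{brk}(Y)\le2$.

**Case (b): the bound.** Let $A$ consist of the blocks with $m\in B_K$. None of them involves an index of $C$. So $P_A=P_A(x_i,x_j,x_m)$, and $\widehat Y/P_A$ does not depend on $x_m$. For $a>a'$, choose $u$ between them and apply (F3):
$$\log\frac{P_A(a,a',1)}{P_A(a,a',-1)}\ge\gamma,\qquad\log\frac{P_A(a',a,-1)}{P_A(a',a,1)}\ge\gamma.\tag{10}$$

Take $n>c^2$. By pigeonhole, some $a>a'$ satisfy $\chi_A(a,a,s)=\chi_A(a',a',s)$ for both signs $s$. No factor contains both $i$ and $j$, so (F2) gives $\chi_A(a,a',s)=\chi_A(a',a,s)$. Adding the inequalities in (10) and applying (F1) gives $2\gamma\le2\omega$.

**Case (c): a family of limits.** Let $K_1,\dots,K_p$ be the blocks with $B_K=B$, so $1\le p\le L$. Since $B$ is a facet, every other block misses an index of $B$. For each $s\in[p]$, choose $F_s\in\Delta[B]\setminus\Delta_{K_s}$. Then $|F_s|\ge2$.

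Let the value of each index $v\in B$ consist of a bit $\sigma_v$ and some further coordinates. Let $h_s$ be any integer-valued function of the further coordinates on $F_s$ that is a sum of functions on faces of $\Delta_{K_1}$. Writing $|\sigma|=\sum_v\sigma_v$, define
$$Y=\mathbf 1\big[\,|\sigma|+\#\{s:h_s=0\}\text{ is even}\,\big].\tag{11}$$

We claim that $\operatorname{brk}(Y)\le3^p2^{|B|}$. For an integer $h$, the function $b\mapsto b^2-2bh$ on $\{-1,0,1\}$ is uniquely minimized at $b=\operatorname{sign}h$. Call its minimum $\mu(h)$. Then $Y$ is the limit as $t\to\infty$ of
$$\prod_se^{t\mu(h_s)}\ \sum_{b,\sigma'}\mathbf 1[\sigma=\sigma']\prod_se^{-t(b_s^2-2b_sh_s)},$$
where the sum runs over $b\in\{-1,0,1\}^p$ and $\sigma'\in\{0,1\}^B$ with $|\sigma'|+\#\{s:b_s=0\}$ even. The prefactor lies in $\mathcal P(\Delta)$, because $F_s\in\Delta$. Each summand lies in $\mathcal P(\Delta_{K_1})$. Lemma 4.1 proves the claim.

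**Case (c): the bound.** For each $s$, introduce a vector $u^s\in V_s=\{-n_s,\dots,n_s\}^{F_s}$, whose coordinate $u^s_v$ is part of the value of index $v$. Let $h_s=\sum_vu_v^s$. Choose $n_1,\dots,n_p$ in this order, so that Lemma A.1 holds in $V_s$ for
$$c^{\,2^{|B|+p}\,|V_1|\cdots|V_{s-1}|}$$
colors. This fixes $Y$.

Given $\widehat Y$, we choose points $z^s_0,z^s_1\in V_s$ in the reverse order $s=p,\dots,1$. Color $u^s\in V_s$ by the list of the colors $\chi_{\{K_s\}}(\sigma,u^1,\dots,u^p)$. The list runs over all $\sigma$, all $u^{s'}\in V_{s'}$ for $s'<s$, and all $u^{s'}\in\{z_0^{s'},z_1^{s'}\}$ for $s'>s$. Lemma A.1 gives a center $z_0^s$ whose leaves share a list. Let $z_1^s$ be one of the leaves. Each factor of $K_s$ misses an index of $F_s$, so (F2) shows that $z_0^s$ and $z_1^s$ have the same list.

For $\sigma\in\{0,1\}^B$ and $\tau\in\{0,1\}^p$, let $x(\sigma,\tau)$ have bits $\sigma$ and vectors $u^s=z^s_{\tau_s}$. At this point, $h_s=0$ exactly when $\tau_s=1$. So $Y=1$ exactly when $|\sigma|+|\tau|$ is even, and (F3) gives
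$$\sum_{\sigma,\tau}(-1)^{|\sigma|+|\tau|}\log\widehat Y(x(\sigma,\tau))\ge2^{|B|+p-1}\gamma.$$

Expand $\log\widehat Y=\sum_K\log P_K$. A block other than $K_1,\dots,K_p$ ignores some bit $\sigma_v$ and contributes zero. For the block $K_s$, pair the points that differ only in $\tau_s$. Paired points have the same color $\chi_{\{K_s\}}$, so by (F1) this block contributes at most $2^{|B|+p-1}\omega$. Hence $\gamma\le p\omega\le L\omega$, which is (9). ∎

### Proof of Theorem 3.2

Put $N=R^q$. Since $\Delta$ is acyclic, case (b) or (c) of Lemma 4.4 holds.

**Case (b).** Use the same tensor with $n=2N+2$, and suppose $\operatorname{rk}(Y)\le R$. As before, $Y=P_AQ$ with $Q$ independent of $x_m$.

If $a\ne a'$ and the path value $u$ lies between them, then $Y=1$ for exactly one value of $x_m$, so $Q>0$ there. Hence, for $a\ne a'$, we have $P_A(a,a',1)>0$ exactly when $a>a'$. The even rows and odd columns of $P_A(\cdot,\cdot,1)$ thus form a nonsingular triangular matrix of size $N+1$. But no factor contains both $i$ and $j$, so $P_A(\cdot,\cdot,1)$ is a sum of at most $N$ matrices of rank at most one. This is a contradiction.

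**Case (c).** A block with $B_K=B$ and no latent index would have $\Delta_K=\Delta[B]$. Since the string is connected, it follows that $p=1$. Choose $F=F_1$ minimal, so that its proper subsets lie in $\Delta_{K_1}$. Put $k=|F|$ and $n=2MN^2$, and fix $v\in F$.

Besides their bits, let $v$ carry $u_v\in[2N]$ and let the other indices of $F$ carry the coordinates of $y\in[n]^{k-1}$. For $f:[n]^{k-1}\to[2N]$, let $Y_f$ be the tensor (11) with $h_1=u_v-f(y)$. Its mode sizes are at most $2n=4MR^{2q}$, and its border rank is at most $3\cdot2^M$.

Suppose $\operatorname{rk}(Y_f)\le R$. Each block $K\ne K_1$ ignores some bit, and flipping that bit exchanges the values $0$ and $1$ of $Y_f$. So $P_K$ is positive everywhere, and $Y_f$ has the same support as $P_{K_1}$. Fix $\sigma$ with $|\sigma|$ odd. By Lemma 4.1, the graph of $f$ is a union of sets $J_1,\dots,J_N$. Since $F\notin\Delta_{K_1}$, each $J_a$ is defined by $k$ tests, where the test for $w\in F$ ignores coordinate $w$.

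For each $y$, record a label $a(y)$ with $(y,f(y))\in J_{a(y)}$. Also record the $N(k-1)$ tests with $w\ne v$, each a subset of $[n]^{k-2}\times[2N]$. These records determine $f$. Indeed, $y$ passes the unrecorded test of $J_{a(y)}$, so $f(y)$ is the only value of $u_v$ that passes its recorded tests. If every $Y_f$ had rank at most $R$, we would therefore have
$$(2N)^{n^{k-1}}\le N^{n^{k-1}}\,2^{\,2(k-1)N^2n^{k-2}}.$$
This says that $n\le2(k-1)N^2$, contradicting $k\le M$.

The last sentence of the theorem follows by combining this lower bound with the upper bound $n^M$ of Theorem 3.1(ii). ∎

### Proof of Proposition 6.1

Write $\widehat Y_{ijk}=A_{ij}\sum_rU_{ir}V_{jr}W_{kr}$. The tensors $e^{tk(i-j+1/2)}/(1+e^{t(i-j+1/2)})$, with $k\in\{0,1\}$, lie in $\mathcal M_2$ and tend to $Y$. In an exact factorization, every $A_{ij}$ is positive. The matrix $\sum_rU_{ir}V_{jr}W_{1r}$ is then triangular and nonsingular, so $\operatorname{rk}(Y)\ge n$.

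Now let $\widehat Y\in\mathcal M_2^\epsilon$ have error $\delta$. We may assume $\delta<1/2$, and we put $\gamma=\log((1-\delta)/\delta)$. All parameters lie in $[\epsilon,2\epsilon^{-3}]$. Let $\alpha_i=\log(U_{i2}/U_{i1})$ and $\beta_j=\log(V_{j2}/V_{j1})$, so that $|\beta_j|\le\log(2\epsilon^{-4})$. Then
$$\log\frac{\widehat Y_{ij1}}{\widehat Y_{ij0}}=g(\alpha_i+\beta_j),\qquad g(s)=\log\frac{W_{11}+W_{12}e^s}{W_{01}+W_{02}e^s}.$$

The function $g$ is monotone and satisfies $|g'|\le1$. For $i<n$, we have $g(\alpha_i+\beta_i)\ge\gamma$ and $g(\alpha_i+\beta_{i+1})\le-\gamma$. The differences $\beta_i-\beta_{i+1}$ therefore share a sign and have absolute value at least $2\gamma$. Summing them gives
$$2(n-1)\gamma\le2\log(2\epsilon^{-4}).$$
Hence $\delta/(1-\delta)\ge\rho$, as claimed. ∎
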